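\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eqd}{\overset{(d)}{=}}

\begin{document}

\begin{frontmatter}
\title{Elliptical Wishart distributions: infinite divisibility, log-concavity and thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By a theorem of L\'evy, the Wishart distribution is not infinitely divisible. This paper asks whether some other Elliptical Wishart distribution is. The answer is no for every bounded density generator, in particular for the $t$-Wishart distribution. Nevertheless, explicit examples exist for every dimension $p$ and all degrees of freedom $n>p$. For instance, a Wishart matrix becomes self-decomposable when it is multiplied by an independent gamma variable of small shape. This follows from a general result: a log-concave random vector of $\R^d$ multiplied by an independent gamma variable of shape at most $2^{-d-11}$ is self-decomposable. We also study the exponent of the distribution of the trace at the origin. For $p=2$, the positive exponents compatible with infinite divisibility form exactly the interval $(0,(n-1)/2]$. For large $p$, their supremum is $\exp(-\Theta(p^2))$, uniformly in $n$.
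\end{abstract}
\end{frontmatter}

\section{Introduction}

Covariance matrices often evolve in time. A standard model for this is an Ornstein--Uhlenbeck process driven by positive semi-definite jumps~\cite{BNS}. Its stationary distribution is self-decomposable, hence infinitely divisible. This rules out the Wishart distribution in dimension $p\geq2$~\cite{Levy,Gindikin,Mayerhofer}. P\'erez-Abreu and Stelzer~\cite{PAS} therefore constructed infinitely divisible matrix gamma distributions. These are specified through their L\'evy measures, and in general their densities are not available.

Elliptical Wishart distributions~\cite{Teng,ABP2} are specified through their densities, and Ayadi, Bouchard and Pascal~\cite{ABP} have developed likelihood-based estimation and learning for them. Since their density generator is arbitrary, one may ask whether it can be chosen so as to remove L\'evy's obstruction. The $t$-Wishart distribution is the first candidate, because the Student distribution is infinitely divisible~\cite{Grosswald}.

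To our knowledge, this question has not been considered. The closest result is due to Letac and Piccioni~\cite{LP1,LP2}, who computed the distribution of the mean of a Dirichlet process on the circle. Rewritten in terms of $2\times2$ matrices, it gives one infinitely divisible Elliptical Wishart generator for each $n$, up to scale. We know of no example with $p\geq3$. For scalar variables, much more is known. Mixtures of exponential distributions are infinitely divisible~\cite{Goldie,Steutel}, and gamma multiples of hyperbolically monotone variables of the appropriate order are generalized gamma convolutions~\cite{BB}.

This paper has two objectives: \textit{(i)} to construct infinitely divisible Elliptical Wishart distributions in every dimension; and \textit{(ii)} to quantify how singular their generators must be. The contributions are as follows.
\begin{itemize}
\item A multivariate counterpart of the scalar results above. If $U$ has a log-concave density on $\R^d$ and $\gamma_c$ is an independent gamma variable of shape $c\leq2^{-d-11}$, then $(\gamma_c,\gamma_cU)$ is self-decomposable (Proposition~\ref{prop:logconcave}). The base $2$ is optimal (Remark~\ref{rem:base}).
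\item Three explicit families of self-decomposable Elliptical Wishart distributions, for all $n>p\geq2$ (Proposition~\ref{prop:examples}). One of them has the polynomial tails of the $t$-Wishart distribution.
\item A necessary condition that holds for every generator and excludes all bounded ones (Proposition~\ref{prop:obstruction}).
\item The exact range of the exponent at the origin for $p=2$, whose endpoint is the example of Letac and Piccioni (Proposition~\ref{prop:two}), and an upper bound for large $p$ that matches the construction up to the constant in the exponent (Proposition~\ref{prop:high}).
\end{itemize}
Numerical constants are not optimized. For $p\geq3$, the exact range is not determined.

\section{Elliptical Wishart distributions}

This section fixes the model and recalls the link between infinite divisibility and Dirichlet means. Throughout, $n>p\geq2$ are integers, $N=p(p+1)/2$ and $m=(n-p-1)/2\geq0$. We write $\gamma_c$ for a gamma variable of shape $c$ and scale $1$. Gamma, beta and chi-squared variables are always independent of each other and of the vectors they multiply.

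\subsection{Statistical model}

\begin{definition}[Elliptical Wishart distributions~\cite{Teng,ABP}]
The distribution $\mathcal{EW}(G,n,h)$, with center $G$, degrees of freedom $n$ and generator $h\geq0$, is the probability distribution on positive definite $p\times p$ matrices with density proportional to $\det(S)^m\,h(\tr(G^{-1}S))$.
\end{definition}

Infinite divisibility and self-decomposability are preserved by linear maps, so we take $G=I$. Let $W$ be a Wishart matrix with center $I$ and $n$ degrees of freedom. The matrix $\Omega=W/\tr W$ is independent of $\tr W$. Its density is proportional to $\det^m$ on the positive definite matrices of unit trace, which form a convex set of dimension $N-1$. This density is log-concave. Every $S\sim\mathcal{EW}(I,n,h)$ can be written $S=\Q\,\Omega$, where $\Q=\tr S$ is independent of $\Omega$~\cite{ABP2}.

\begin{definition}[Index]
An Elliptical Wishart distribution has index $c>0$ if $s\mapsto\E[e^{-s\Q}]$ is regularly varying at infinity with exponent $-c$.
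\end{definition}

This holds, for instance, when $h(t)\sim Ct^{c-np/2}$ as $t\to0$, with $C>0$. The Wishart matrix $W$ and the $t$-Wishart matrix $\nu W/\chi^2_\nu$ have index $np/2$. Table~\ref{tab:ex} lists three families that have index $c$ when $c<np/2$. The complex version of the second one is used in polarimetric radar~\cite{Doulgeris}.

\begin{table}[h]
\centering
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
\hline
distribution & matrix & $h(t)$, up to a constant\\
\hline
Kotz--Wishart & $\gamma_c\,\Omega$ & $t^{c-np/2}e^{-t}$\\
$K$-Wishart & $\gamma_c\,W$ & $t^{(2c-np)/4}K_{np/2-c}(\sqrt{2t})$\\
gamma $t$-Wishart & $\gamma_c\,\nu W/\chi^2_\nu$ & $\int_0^\infty x^{c+\nu/2-1}(x+t/\nu)^{-(\nu+np)/2}e^{-x}dx$\\
\hline
\end{tabular}
\caption{Three Elliptical Wishart families. Here $K_\alpha$ is the modified Bessel function of the second kind.}
\label{tab:ex}
\end{table}

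\subsection{Infinite divisibility and Dirichlet means}

We use the following standard facts~\cite{Sato,PAS}. Infinitely divisible and self-decomposable distributions both form weakly closed classes. A distribution on a closed convex cone containing no line is infinitely divisible if and only if its Laplace transform is
\[
\exp\Big(-\langle\theta,x_0\rangle-\int(1-e^{-\langle\theta,x\rangle})\,\Lambda(dx)\Big),
\]
where the drift $x_0$ and the L\'evy measure $\Lambda$ live on the cone. Exponential tilting multiplies $\Lambda$ by $e^{-\langle\theta,x\rangle}$. The distribution is self-decomposable when $\Lambda$ is the image of $c\,t^{-1}e^{-t}dt\otimes\tau(dx)$ under $(t,x)\mapsto tx$.

Let $U$ take its values in a compact convex set $C\subset\R^d$. Write the points of the cone over $C$ as $t(1,u)$, with $t\geq0$ and $u\in C$. For an affine function $\ell$ that is positive on $C$, put
\[
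R_r[U](\ell)=\E[\ell(U)^r].
\]
A \emph{Laplace transform} is a finite function $\ell\mapsto\int e^{-t\ell(u)}\rho(dt,du)$, where $\rho$ is a positive measure on the cone. By convolution, a product of Laplace transforms is a Laplace transform.

Proposition~\ref{prop:mk} collects classical facts~\cite{CR,KT,LP1,LP2} in the form that we need. Equation~\eqref{eq:mk} is the Markov--Krein identity. It says that $U$ is distributed as the mean of a Dirichlet process of total mass $c$.

\begin{proposition}[Gamma multiples and Dirichlet means]
\label{prop:mk}
For $c>0$, the following are equivalent:
\begin{itemize}
\item[(a)] $\gamma_c(1,U)$ is infinitely divisible;
\item[(b)] $R_{-c-1}[U]/R_{-c}[U]$ is a Laplace transform;
\item[(c)] there is a random vector $V$ in $C$ such that, for all $\ell$,
\begin{equation}
\E[\ell(U)^{-c}]=\exp(-c\,\E[\log\ell(V)]).
\label{eq:mk}
\end{equation}
\end{itemize}
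In this case, $\gamma_c(1,U)$ is self-decomposable and, with $U$, $V$ and $B\sim\mathrm{Beta}(1,c)$ independent,
\begin{equation}
U\eqd BV+(1-B)U.
\label{eq:fixed}
\end{equation}
\end{proposition}
\begin{proof}
The Laplace transform of $\gamma_c(1,U)$ is $R_{-c}[U](1+\ell)$. Under (c), Frullani's integral puts it in L\'evy--Khintchine form, with L\'evy measure $c\,t^{-1}e^{-t}dt\otimes\PP_V$. This gives (a) and self-decomposability.

Under (a), the first coordinate is gamma. Hence the drift vanishes, and the $t$-marginal of the L\'evy measure $\Lambda$ is $c\,t^{-1}e^{-t}dt$. Take the logarithmic derivative of the L\'evy--Khintchine formula in the direction of the constant function. This gives (b), with $\rho=c^{-1}te^t\Lambda$, first for $\ell>1$ and then for all $\ell$ by analyticity.

Under (b), the ratio is homogeneous of degree $-1$ and equals $1/s$ when $\ell\equiv s$. By uniqueness of Laplace transforms, $\rho=dt\otimes\PP_V$ for some $V$. Thus
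\[
R_{-c-1}[U]=R_{-1}[V]\,R_{-c}[U].
\]
At $\ell+s$, the logarithms of the two sides of~\eqref{eq:mk} therefore have the same derivative in $s$. Their difference vanishes as $s\to\infty$, which proves (c). The same identity reads $\gamma_{c+1}(1,U)\eqd\gamma_1(1,V)+\gamma_c(1,U)$. Dividing by the first coordinate gives~\eqref{eq:fixed}.
\end{proof}

\section{Existence of infinitely divisible Elliptical Wishart distributions}

Checking condition (b) is a deconvolution problem, and the sign of its solution is not accessible directly. We multiply the numerator and the denominator by a common factor $R_{2c}[Y]$. The auxiliary vector $Y$ is chosen so that the new numerator is still a Laplace transform, while the new denominator is the Laplace exponent of a stable distribution. The reciprocal of such an exponent is a Laplace transform. Both requirements reduce to bounds on the densities of convex combinations of two random vectors, which are established first.

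\subsection{Density estimates}
\label{sec:estimates}

Let $U$ have a log-concave density $e^{-\varphi}$ with compact support $C\subset\R^d$. Put $D=d+1\geq2$ and assume that
\begin{equation}
0<c\leq2^{-D-10}.
\label{eq:c}
\end{equation}
Then $Dc\leq2^{-11}$, so that $2^{12Dc}\leq1.01$.

Let $\K\subset\R^D$ be the interior of $\{(u,z):z\geq\varphi(u)-\inf\varphi\}$. Let $X$ have density $g$ proportional to $e^{-z}$ on $\K$. Its projection on $\R^d$ is distributed as $U$. Choose affine coordinates on $\R^D$ in which $X$ is centered with identity covariance. Then $0\in\K$, and $z$ is a positive affine function on $\K$ that vanishes at some point $x_0$ of its closure.

With $\|x\|_\K=\inf\{t>0:x\in t\K\}$, define on $\K$
\[
\delta=1-\|\cdot\|_\K,\qquad w=\frac{1+z}{\delta},\qquad \omega=\frac{w^{3c}}{Z},\qquad Z=\E[w(X)^{3c}].
\]
The function $\delta$ is concave with values in $(0,1]$, and $w\geq1$. Let $Y$ have density $\omega g$ and be independent of $X$. For $0<b<1$, let $g_b$ be the density of $bY+(1-b)X$. It vanishes outside $\K$. Proposition~\ref{prop:estimates} compares it with $g$.

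\begin{proposition}[Densities of convex combinations]
\label{prop:estimates}
Let $L=8^D$ and $b_1=1-1/(4D)$. Then $\E[w(X)^{1/2}]\leq4^D$, $1\leq Z\leq1.01$ and, on $\K$,
\begin{align}
&g_b\leq(1+2^{D+2}\sqrt b)\,g &&(b\leq b_1),\label{eq:up1}\\
&\textstyle\int_{b_1}^1g_b\,db\leq3g,\label{eq:up2}\\
&g_b\geq(1-Lwb)\,g,\quad g_{1-b}\geq4^{-3c}(1-Lwb)\,\omega g &&(b\leq1/2).\label{eq:low}
\end{align}
\end{proposition}
\begin{proof}
\emph{Moments.} For $0<\epsilon<1$, a change of variables and Jensen's inequality give
\[
\PP(X\in(1-\epsilon)\K)=(1-\epsilon)^D\,\E[e^{\epsilon(z(X)-z(0))}]\geq1-D\epsilon.
\]
So $\PP(\delta(X)\leq\epsilon)\leq D\epsilon$, and $\E[\delta(X)^{-2/3}]\leq3D^{2/3}$. Similarly,
\[
1\geq\PP(X\in(\K+x_0)/2)=2^{-D}\,\E[e^{z(X)/2}].
\]
Since $(1+z)^2\leq4e^{z/2}$, we get $\E[(1+z(X))^2]\leq2^{D+2}$. By H\"older's inequality,
\[
\E[w(X)^{1/2}]\leq2^{(D+2)/4}\,3^{3/4}\sqrt D\leq4^D.
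\]
For $1\leq q\leq4D$ we have $3cq\leq1/2$. Hence $Z$ and the norm $\|\omega\|_q$ of $\omega$ in $L^q(g)$ are both at most $(4^D)^{6c}\leq1.01$.

\emph{Proof of~\eqref{eq:up1}.} Fix $u\in\K$, and let $x$ and $y$ be related by $u=by+(1-b)x$. From $g(y)^bg(x)^{1-b}\leq g(u)$ and H\"older's inequality,
\[
g_b(u)\leq\frac{g(u)}{(1-b)^D}\int\omega(y)\,g(y)^{1-b}g(x)^b\,dy
\leq g(u)\,2^{DH(b)}\,\|\omega\|_{1/(1-b)}.
\]
Here $H$ is the binary entropy in bits, and we used $\int g(x)\,dy=((1-b)/b)^D$. Interpolation between $\|\omega\|_1=1$ and $\|\omega\|_{4D}$ gives $\|\omega\|_{1/(1-b)}\leq1.01^{b/b_1}\leq2^b$. Both $H(b)$ and $b$ are at most $\theta=\min(1,2\sqrt b)$. By convexity, $2^{(D+1)\theta}\leq1+2^{D+1}\theta$, which gives~\eqref{eq:up1}.

\emph{Proof of~\eqref{eq:up2}.} Let $b>b_1$. In $g_b(u)=b^{-D}\int\omega(y)g(y)g(x)\,dx$, use the variable $x'=(1-b)y+bx$. With $r=b/(2b-1)\in(1,2)$, we have
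\[
dx=r^D\,dx',\qquad y=x'+r(u-x'),\qquad (r/b)^D\leq2.
\]
If $x,y\in\K$, then $x'\in\K$, and $g(x)g(y)=g(u)g(x')$ because $x+y=u+x'$. Moreover, $1+z(y)\leq(1+z(x'))/(1-b)$. Let
\[
r_0=\sup\{s\leq2:x'+s(u-x')\in\K\},
\]
which depends only on $u$ and $x'$. If $y\in\K$, then $r<r_0$, and concavity gives $\delta(y)\geq(1-r/r_0)\,\delta(x')$. Therefore
\[
g_b(u)\leq2g(u)\int_\K\omega(x')g(x')\,(1-b)^{-3c}(1-r/r_0)^{-3c}\,\mathbf 1_{r<r_0}\,dx'.
\]
Since $|db/dr|\leq1$, the Cauchy--Schwarz inequality bounds the integral in $b$ of the last three factors by $\sqrt2/(1-6c)\leq3/2$. This gives~\eqref{eq:up2}.

\emph{Proof of~\eqref{eq:low}.} A real log-concave variable with mean $0$ and variance $1$ has density at most $1$ and is positive with probability at least $1/e$~\cite[Lemmas 5.4 and 5.5]{LV}. So $\K$ contains the open ball of radius $1/e$, that is, $\|x\|_\K\leq e|x|$.

Put $M(x)=1+e|x|+2z(x)$. For $u,x\in\K$ and $0<\epsilon\leq1$, let $u'=u+\epsilon(u-x)$. Suppose that $\epsilon M(x)w(u)<1$. Then $\|u'\|_\K\leq\|u\|_\K+\epsilon(1+e|x|)<1$, so $u'\in\K$. Also
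\[
z(u)-\tfrac12\leq z(u')\leq(1+\epsilon)z(u),\qquad\delta(u')\leq2\delta(u),
\]
the latter by concavity. Thus $w(u')\geq w(u)/4$, and
\begin{align*}
g(u')&\geq(1-\epsilon M(x)w(u))\,g(u),\\
(\omega g)(u')&\geq4^{-3c}(1-\epsilon M(x)w(u))\,(\omega g)(u).
\end{align*}
These two inequalities are trivial when $\epsilon M(x)w(u)\geq1$. Now take $\epsilon=b/(1-b)\leq2b$. We have
\begin{align*}
g_b(u)&=(1-b)^{-D}\,\E[g(u+\epsilon(u-Y))],\\
g_{1-b}(u)&=(1-b)^{-D}\,\E[(\omega g)(u+\epsilon(u-X))].
\end{align*}
By Cauchy--Schwarz, $\E[M(X)]$ and $\E[M(Y)]$ are at most $1.01(1+e\sqrt D+2^{D/2+2})\leq L/2$. This gives~\eqref{eq:low}.
\end{proof}

\subsection{Gamma multiples of log-concave vectors}

These estimates yield the general result on which the construction rests.

\begin{proposition}[Self-decomposability of gamma multiples]
\label{prop:logconcave}
Let $U$ have a log-concave density on $\R^d$, and let $0<c\leq2^{-d-11}$. Then $\gamma_c(1,U)$ is self-decomposable.
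\end{proposition}
\begin{proof}
Conditioning on large balls and taking a weak limit, we may assume that $U$ has compact support $C$. We are then in the setting of Section~\ref{sec:estimates}. Through the projection, each affine function $\ell$ that is positive on $C$ is a function on $\K$, bounded above and away from zero.

\emph{Step 1: two identities.} For $x,y>0$, $\alpha<1$ and $\beta>0$,
\begin{multline*}
x^\alpha y^{-\beta}=y^{\alpha-\beta}+\frac{\Gamma(\beta-\alpha)}{\Gamma(-\alpha)\Gamma(\beta)}\int_0^1b^{-\alpha-1}(1-b)^{\beta-1}\\
\times\big[(bx+(1-b)y)^{\alpha-\beta}-y^{\alpha-\beta}\big]\,db,
\end{multline*}
provided that $\alpha\neq\beta$. For $\alpha<0$ this is Euler's beta integral, and it extends by analytic continuation in $\alpha$. Take $\alpha=2c$ and $\beta=c+j$, with $j\in\{0,1\}$. The coefficient of the integral is then $(-1)^j\,2c\eta$, where
\[
\eta=\frac{\Gamma(1-c)}{\Gamma(1-2c)\Gamma(1+c)}=\Big(c\int_0^1b^{-2c}(1-b)^{c-1}db\Big)^{-1}\in[1-2c,1].
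\]
Define
\[
k_j(b)=2c\eta\,b^{-2c-1}(1-b)^{c+j-1},\qquad f_j=g+(-1)^j\int_0^1k_j(b)\,(g_b-g)\,db.
\]
For $b\leq1/2$, the bounds \eqref{eq:up1}, \eqref{eq:low} and $g_b\geq0$ give $|g_b-g|\leq\sqrt b\,(2^{D+2}+\sqrt{Lw})\,g$. So $\|g_b-g\|_{L^1}=O(\sqrt b)$, and the integrals defining $f_j$ converge absolutely in $L^1$. Setting $x=\ell(Y)$, $y=\ell(X)$ and taking expectations, we obtain
\begin{equation}
R_{2c}[Y]\,R_{-c-j}[U]=\int_\K\ell^{\,c-j}f_j,\qquad j\in\{0,1\}.
\label{eq:two}
\end{equation}

\emph{Step 2: $f_1\geq0$.} By \eqref{eq:up1}, \eqref{eq:up2} and \eqref{eq:c},
\[
\frac{f_1}{g}\geq1-2c\Big(\frac{2^{D+2}}{1/2-2c}+\frac3{b_1^2}\Big)>0.
\]

\emph{Step 3: $f_0\geq0$.} Fix a point of $\K$ and put $b_0=1/(Lw)\leq1/64$. By~\eqref{eq:low},
\[
\frac{f_0}{g}\geq1-\int_0^{b_0}k_0(b)\frac b{b_0}\,db-\int_{b_0}^1k_0(b)\,db+4^{-3c}\omega\int_0^{b_0}k_0(1-b)\Big(1-\frac b{b_0}\Big)db.
\]
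The first integral is at most $3c\,b_0^{-2c}$. For the second one, write
\[
b^{-2c-1}(1-b)^{c-1}=b^{-2c-1}(1-b)^c+b^{-2c}(1-b)^{c-1}.
\]
This bounds it by $(b_0^{-2c}-1)+2$. Since $k_0(1-b)\geq2c\eta\,b^{c-1}$, the third integral is at least $2\eta\,b_0^c/(1+c)$. Finally, $\omega=(Lb_0)^{-3c}/Z$. Hence
\[
\frac{f_0}{g}\geq b_0^{-2c}\Big(\frac{2\eta}{(1+c)\,Z\,(4L)^{3c}}-1-3c\Big)>0,
\]
because $Z\leq1.01$ and $(4L)^{3c}\leq2^{12Dc}\leq1.01$.

\emph{Step 4: conclusion.} Dividing the two identities~\eqref{eq:two} gives
\[
\frac{R_{-c-1}[U]}{R_{-c}[U]}=\Big(\int_\K\ell^{\,c-1}f_1\Big)\int_0^\infty\exp\Big(-s\int_\K\ell^{\,c}f_0\Big)ds.
\]
Recall that
\[
\ell^{\,c-1}=\int_0^\infty\frac{e^{-t\ell}\,t^{-c}}{\Gamma(1-c)}\,dt,\qquad
\ell^{\,c}=\int_0^\infty\frac{c\,(1-e^{-t\ell})\,t^{-c-1}}{\Gamma(1-c)}\,dt.
\]
Since $f_1\geq0$, the first factor is a Laplace transform. Since $f_0\geq0$, the exponential is the Laplace transform of a stable distribution on the cone, so the second factor is a Laplace transform too. Condition (b) of Proposition~\ref{prop:mk} follows.
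\end{proof}

\subsection{Application to Elliptical Wishart distributions}

We can now answer the question of the introduction. The third family of Table~\ref{tab:ex} is built on a matrix that is not log-concave, and it requires a projective change of variables.

\begin{proposition}[Self-decomposable Elliptical Wishart distributions]
\label{prop:examples}
Let $n>p\geq2$, $\nu\geq2$ and $0<c\leq2^{-p(p+1)/2-11}$. The three distributions of Table~\ref{tab:ex} are self-decomposable, hence infinitely divisible.
\end{proposition}
\begin{proof}
For the first two, apply Proposition~\ref{prop:logconcave} to $\Omega$ and $W$, which have log-concave densities in dimensions $N-1$ and $N$.

For the third, let $U=W/(2\gamma_{\nu/2+c}+\tr W)$. This matrix is independent of its denominator. Its density is proportional to $\det(U)^m(1-\tr U)^{\nu/2+c-1}$, which is log-concave with compact support in dimension $N$. So~\eqref{eq:mk} holds for some $V$. Apply it to $\ell(U)=1-\tr U+\tr(\Theta U)$, with $\Theta$ positive definite. By monotone convergence, it also holds for $\Theta=0$. Since $\E[(1-\tr U)^{-c}]$ is finite, $\log(1-\tr V)$ is integrable.

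Now divide the identity for $\Theta$ by the identity for $0$. Weighting the distribution of $U$ by $(1-\tr U)^{-c}$ amounts to replacing $2\gamma_{\nu/2+c}$ by $2\gamma_{\nu/2}\eqd\chi^2_\nu$. Therefore
\[
\E\Big[\Big(1+\frac{\tr(\Theta W)}{\chi^2_\nu}\Big)^{-c}\Big]=\exp\Big(-c\,\E\Big[\log\Big(1+\frac{\tr(\Theta V)}{1-\tr V}\Big)\Big]\Big).
\]
The left side is the Laplace transform of $\gamma_cW/\chi^2_\nu$. By Frullani's integral, the right side is that of a self-decomposable distribution.
\end{proof}

\begin{remark}
The Kotz--Wishart distribution of Proposition~\ref{prop:examples} is a matrix gamma distribution in the sense of~\cite{PAS}, with an elementary density. It is stationary for $dS_t=-S_t\,dt+dJ_t$, where $J$ is a compound Poisson process with rate $c$ and jumps $\gamma_1V$, and $V$ is associated with $\Omega$ by~\eqref{eq:mk}. Moreover, $-\log h$ is strictly increasing and $s\mapsto-\log h(e^s)$ is strictly convex. By~\cite[Proposition 6]{ABP}, the negative log-likelihood of the center is therefore strictly geodesically convex.
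\end{remark}

\section{Necessary conditions and thresholds}

The generators found above are strongly singular at the origin. This section shows that this is unavoidable. Let $\mathcal C(n,p)$ be the set of indices of infinitely divisible Elliptical Wishart distributions with parameters $n$ and $p$. By Proposition~\ref{prop:examples}, it contains $(0,2^{-N-11}]$. We first give a condition that is valid for every generator, and then examine $p=2$ and large $p$.

\subsection{A condition on the density generator}

Proposition~\ref{prop:obstruction} does not assume that an index exists.

\begin{proposition}[Divergence of a negative moment]
\label{prop:obstruction}
If $\mathcal{EW}(G,n,h)$ is infinitely divisible, then $\E[\Q^{-(n-1)/2}]=\infty$. In particular, $h$ is unbounded near $0$, and no $t$-Wishart distribution is infinitely divisible.
\end{proposition}
\begin{proof}
For $\theta>1$, let $\Theta=\mathrm{diag}(\theta,1,\dots,1)$. Let $\E_\theta$ denote expectation after tilting by $e^{-\tr(\Theta S)}$. Put $m_i=\E_\theta[S_{ii}]$ and $v=\E_\theta[S_{12}^2]$.

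The form of the density shows that the correlation matrix of $S$ is independent of its diagonal and has the same distribution as in the Wishart case. So $S_{12}/\sqrt{S_{11}S_{22}}$ has mean $0$ and variance $1/n$. The tilting involves only the diagonal, hence $\E_\theta[S_{12}]=0$ and $\E_\theta[S_{11}S_{22}]=nv$. The tilted L\'evy measure $\Lambda_\theta$ lives on positive semi-definite matrices. Therefore
\[
nv-m_1m_2=\int T_{11}T_{22}\,\Lambda_\theta(dT)\geq\int T_{12}^2\,\Lambda_\theta(dT)=v.
\]
Next, $\E[S_{12}e^{-\tr(\Theta S)}]$ is unchanged when $S$ is conjugated by a rotation of the first two coordinates. Differentiating in the angle gives $2(\theta-1)v=m_2-m_1\leq m_2$. The two relations imply
\[
-\partial_\theta\log\E[e^{-\tr(\Theta S)}]=m_1\leq\frac{n-1}{2(\theta-1)}.
\]
Thus $\E[e^{-\theta S_{11}}]\geq\E[e^{-\tr(\Theta S)}]\geq C\theta^{-(n-1)/2}$ for $\theta\geq2$, with $C>0$. Integrating against $\theta^{(n-3)/2}d\theta$ yields $\E[S_{11}^{-(n-1)/2}]=\infty$. Now $S_{11}=\Q\,\Omega_{11}$, and $\Omega_{11}\sim\mathrm{Beta}(n/2,n(p-1)/2)$ has a finite moment of order $-(n-1)/2$. This proves the first claim. The second follows because the density of $\Q$ is proportional to $h(t)t^{np/2-1}$.
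\end{proof}

When an index exists, the Kotz--Wishart family decides whether it is admissible.

\begin{proposition}[Reduction to the Kotz--Wishart family]
\label{prop:reduction}
One has $c\in\mathcal C(n,p)$ if and only if $\gamma_c\Omega$ is infinitely divisible. Moreover, $\mathcal C(n,p)\subset(0,(n-1)/2]$.
\end{proposition}
\begin{proof}
The matrix $\gamma_c\Omega$ has index $c$. Conversely, let $S$ be infinitely divisible with index $c$. For positive semi-definite $\Theta$, condition on $\Omega$ and use dominated convergence to get
\[
\frac{\E[e^{-s\tr((I+\Theta)S)}]}{\E[e^{-s\tr S}]}\underset{s\to\infty}{\longrightarrow}\E[(1+\tr(\Theta\Omega))^{-c}].
\]
So $\gamma_c\Omega$ is a weak limit of tilted and rescaled copies of $S$, and it is infinitely divisible. The inclusion follows from Proposition~\ref{prop:obstruction} with $\Q=\gamma_c$.
\end{proof}

\subsection{The exact threshold in dimension two}

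For $p=2$, the preceding bound is sharp. The endpoint $c=(n-1)/2$ is the example of~\cite[Section 2]{LP2}, in which $V$ is uniform on the circle. The other values rely on a monotonicity property of Gegenbauer functions, of the kind studied by Durand~\cite{Durand}, which we prove directly.

\begin{proposition}[Threshold for $p=2$]
\label{prop:two}
One has $\mathcal C(n,2)=(0,(n-1)/2]$.
\end{proposition}
\begin{proof}
Put $\lambda=(n-1)/2$. By Proposition~\ref{prop:reduction} and weak closure, it suffices to prove that $\gamma_c\Omega$ is infinitely divisible when $\kappa=\lambda-c>0$. The vector $U=(\Omega_{11}-\Omega_{22},2\Omega_{12})$ is rotation invariant in the unit disk, and $U_1$ has density proportional to $(1-y^2)^{n/2-1}$. By~\eqref{eq:mk}, we need a rotation invariant $V$ in the closed disk such that
\begin{equation}
\Phi(\zeta):=\E[(\zeta-U_1)^{-c}]=\exp(-c\,\E[\log(\zeta-V_1)]),\qquad\zeta>1.
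\label{eq:phi}
\end{equation}

\emph{Step 1: a differential equation.} Consider $\Phi$ on the upper half-plane, with principal powers. Integrating the derivative of $(1-y^2)^{n/2}(\zeta-y)^{-c-1}$ over $(-1,1)$ gives
\[
(1-\zeta^2)\Phi''=(1-2\kappa)\zeta\Phi'+(\kappa^2-\lambda^2)\Phi.
\]
So $\Phi$ continues analytically across $(-1,1)$. The exponents at $\pm1$ are $0$ and $\kappa+1/2$, hence $\Phi$ is continuous on the closed half-plane. By its definition, it has no real zero with $|\zeta|\geq1$. Also,
\[
\Phi(\zeta)=\zeta^{-c}\,{}_2F_1\big(\tfrac c2,\tfrac{c+1}2;\tfrac{n+1}2;\zeta^{-2}\big).
\]
Euler's integral gives $|\Phi(iy)|=\E[(y^2+T)^{-c/2}]>0$ for $y\geq0$, where $T\sim\mathrm{Beta}(\frac{c+1}2,\frac{n-c}2)$.

\emph{Step 2: monotonicity.} For $\vartheta=x+iy$ with $|x|<\pi/2$ and $y\geq0$, let $\psi(\vartheta)=(\cos\vartheta)^{-\kappa}\Phi(\sin\vartheta)$. Then $|\psi|$ is even in $x$, both $\psi$ and $\psi'$ are $O(e^{-\lambda y})$ as $y\to\infty$, and
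\[
\psi''=q\psi,\qquad q=\kappa(\kappa+1)/\cos^2\vartheta-\lambda^2.
\]
It follows that $\partial_y\mathrm{Re}(\bar\psi\psi')=-|\psi|^2\,\mathrm{Im}\,q$. We have $\mathrm{Im}\,q>0$ for $0<x<\pi/2$ and $y>0$. For such $x$ and all $y\geq0$,
\[
\tfrac12\partial_x|\psi|^2=\mathrm{Re}(\bar\psi\psi')=\int_y^\infty(|\psi|^2\,\mathrm{Im}\,q)(x+is)\,ds>0.
\]
Consequently, $\Phi$ has no zero in the closed half-plane, and $|\psi(x)|$ increases with $|x|$.

\emph{Step 3: the distribution of $V_1$.} Choose $\log\Phi$ so that $\log\Phi+c\log\zeta\to0$ at infinity. Then $\arg\Phi$ is bounded and continuous. It equals $-\pi c$ on $(-\infty,-1]$ and $0$ on $[1,\infty)$. For real $x$,
\[
\frac{d}{dx}\arg\Phi(\sin x)=\frac{\mathrm{Im}(\bar\psi\psi')}{|\psi|^2}.
\]
The numerator is constant because $q(x)$ is real. It is positive because the total increment is $\pi c$. So $1+\arg\Phi/(\pi c)$ is the distribution function of $V_1=\sin\Xi$, where $\Xi$ has an even density on $(-\pi/2,\pi/2)$ that decreases with $|x|$.

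The analytic function $\log\Phi(\zeta)+c\,\E[\log(\zeta-V_1)]$ tends to $0$ at infinity. Its imaginary part is bounded and has zero boundary values. Hence it vanishes, which is~\eqref{eq:phi}.

\emph{Step 4: lifting to the disk.} The distribution of $\Xi$ is a mixture of uniform distributions on centered intervals. So that of $V_1$ is a mixture of densities proportional to $(1-y^2)^{-1/2}\mathbf 1_{|y|<r}$, with $r\leq1$. For $r=1$, this is the marginal of the uniform distribution on the circle. For $r<1$, it is the marginal of a rotation invariant density on the disk of radius $r$, because
\[
\int_{t^2<r^2-y^2}\frac{dt}{(1-y^2-t^2)\sqrt{r^2-y^2-t^2}}=\frac{\pi}{\sqrt{1-r^2}\sqrt{1-y^2}},\qquad|y|<r.
\]
Mixing over $r$ produces $V$.
\end{proof}

\subsection{The order of the threshold in high dimension}

In dimension two, the threshold grows linearly with $n$. Proposition~\ref{prop:high} shows that, in high dimension, no number of degrees of freedom makes it large.

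\begin{proposition}[Threshold for large $p$]
\label{prop:high}
For $n>p\geq40$,
\[
2^{-p(p+1)/2-11}\leq\sup\mathcal C(n,p)\leq\min\big(40,\ 8000\,e^{-p^2/10^4}\big).
\]
\end{proposition}
\begin{proof}
The lower bound is Proposition~\ref{prop:examples}. Let $c\in\mathcal C(n,p)$, $a=n/2$ and $A=np/2$. By Propositions~\ref{prop:reduction} and~\ref{prop:mk}, we have $c<a$, and \eqref{eq:mk} and \eqref{eq:fixed} hold for $U=\Omega$ and some positive semi-definite $V$ of unit trace.

\emph{Step 1: $c<40$.} Let $\Omega_*,V_*\in\R^{p-1}$ be the off-diagonal parts of the first rows. The corresponding part of $W$ is distributed as $\sqrt{2\gamma_a}$ times a standard Gaussian vector, and $\tr W\eqd2\gamma_A$. With Pochhammer's symbol, it follows that for small $\xi$
\[
\E[(1+\langle\xi,\Omega_*\rangle)^{-c}]=\sum_{k\geq0}\mu_k\frac{(|\xi|^2/4)^k}{k!},\qquad\mu_k=\frac{(c)_{2k}(a)_k}{(A)_{2k}}.
\]
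Write the logarithm of this series as $\sum_{k\geq1}\sigma_k(|\xi|^2/4)^k/k!$. Comparing coefficients in~\eqref{eq:mk} and averaging over the direction of $\xi$ gives
\[
\E[|V_*|^{2k}]=\Big(\frac{p-1}2\Big)_k\,\frac{\sigma_k}{c\,(2k-1)!}.
\]
The inequality $\E[|V_*|^4]^2\leq\E[|V_*|^2]\,\E[|V_*|^6]$ thus becomes
\begin{equation}
\sigma_1\sigma_3\geq\frac{10}3\,\frac{p+1}{p+3}\,\sigma_2^2\geq3.17\,\sigma_2^2.
\label{eq:hankel}
\end{equation}
On the other hand, consider
\[
r_k=\frac{\mu_{k+1}}{\mu_k}=(a+k)\,\frac{c+2k}{A+2k}\,\frac{c+2k+1}{A+2k+1}.
\]
This is a product of positive, increasing and concave functions of $k$. So $r_1>r_0$ and $r_2\leq r_1^2/r_0$. We have $\sigma_1=r_0$, $\sigma_2=r_0(r_1-r_0)>0$ and
\[
\sigma_3=r_0\big(2(r_1-r_0)^2+r_1(r_2-2r_1+r_0)\big).
\]
Hence $\sigma_1\sigma_3/\sigma_2^2\leq2+r_1/r_0\leq2+(1+2/c)^3$. For $c\geq40$ this is less than $3.16$, contradicting~\eqref{eq:hankel}.

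\emph{Step 2: $V$ is close to $I/p$.} Let $d=N-1\geq p^2/2$ and $\Delta=pV-I$. The Wishart moments give $\E[\tr\Omega^2]=(n+p+1)/(np+2)$, so $\E[\tr((p\Omega-I)^2)]\leq2d/n$. Taking first and second moments in~\eqref{eq:fixed} yields $\E[\Delta]=0$ and
\[
\E[\tr\Delta^2]=(c+1)\,\E[\tr((p\Omega-I)^2)]\leq82d/n.
\]
The spectral norm of a $p\times n$ standard Gaussian matrix has mean at most $\sqrt n+\sqrt p$~\cite{DS}. Its variance is at most $1$, by the Gaussian Poincar\'e inequality. Thus $\E\|p\Omega\|=\E\|W\|/n\leq5$. Since $\|BV+(1-B)\Omega\|\geq B\|V\|$, we get $\E\|pV\|\leq5(c+1)\leq205$. By Markov's inequality, with probability at least $1/2$,
\[
\|pV\|\leq820\qquad\text{and}\qquad m\tr\Delta^2\leq164d.
\]
We have $\log(1-y)\geq-y-y^2$ for $|y|\leq1/2$, and $\tr\Delta=0$. On this event and for $\epsilon\leq1/2000$, the matrix $I-\epsilon\Delta$ is therefore positive definite, with
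\[
\det(I-\epsilon\Delta)^m\geq e^{-164d\epsilon^2}.
\]

\emph{Step 3: the density at the center.} Let $f$ be the density of $\Omega$, set to zero outside the positive definite matrices so that it is lower semicontinuous. The variable $B/(1-B)$ has density $c(1+\epsilon)^{-c-1}$. So~\eqref{eq:fixed} gives
\begin{equation}
f(u)\geq c\int_0^\infty(1+\epsilon)^{d-c-1}\,\E[f(u+\epsilon(u-V))]\,d\epsilon,
\label{eq:center}
\end{equation}
with equality for almost every $u$. By Fatou's lemma, the inequality holds at every continuity point of $f$. At $u=I/p$, we obtain
\[
1\geq\frac c2\int_{1/4000}^{1/2000}(1+\epsilon)^{d-41}e^{-164d\epsilon^2}\,d\epsilon.
\]
Since $d\geq819$, the integrand is at least $e^{0.8d\epsilon}\geq e^{d/5000}$. Hence $c\leq8000\,e^{-d/5000}\leq8000\,e^{-p^2/10^4}$.
\end{proof}

\begin{remark}
\label{rem:base}
The same argument shows that the base $2$ in Proposition~\ref{prop:logconcave} is optimal. Let $U$ be uniform on an open bounded convex subset of $\R^d$ that is symmetric about $0$. If $\gamma_c(1,U)$ is infinitely divisible, then~\eqref{eq:center} at $u=0$ gives
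\[
1\geq c\int_0^1(1+\epsilon)^{d-c-1}d\epsilon.
\]
For $c\leq1$, the right side is at least $c(2^{d-1}-1)/d$. So $\gamma_c(1,U)$ is not infinitely divisible when $d\geq4$ and $c=4d\,2^{-d}$.
\end{remark}

\end{document}
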